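# The Intersection of Bayesian and Extended Stochastic Logic Programs: a Dichotomy for Function-Free, Equality-Free Programs with Guarded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian logic programs (BLPs) put probabilities on possible worlds, while stochastic logic programs (SLPs) put weights on proofs. Puech and Muggleton translated BLPs into *extended* SLPs for queries whose and-or tree repeats no atom. We ask when any translation exists that is correct on every database.

We answer this for function-free, equality-free BLPs with set-based combining rules, such as noisy-or and max, whose noisy clauses are guarded. The answer also covers function-free, equality-free logic programs with arbitrary recursion and negation. Databases consist of independent facts with distinct arguments, and combining functions may not read the names of constants.

Such a program has a translation if and only if it is *hierarchical*, in a semantic sense defined here. This equivalence needs no complexity assumption. In the hierarchical case the translation is non-recursive and inference takes polynomial time. In every other case inference is not polynomial, unless FPT = #W[1]. Under that assumption, the translatable programs of this class are exactly the tractable ones.

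## 1 Introduction

The study [Puech and Muggleton, 2003] compared SLPs [Muggleton, 1996] with BLPs [Kersting and De Raedt, 2000]. It added combining functions to SLPs and showed that the resulting e-SLPs reproduce the probabilities of a BLP on *safe* queries, those whose and-or tree has no repeated node. Safety depends on the data and fails once two proofs share a fact. The question of what the two formalisms have in common was therefore left open.

### 1.1 Motivations

A first-order program is written once and run on many databases. This suggests two questions about a given BLP.

- Is there one e-SLP, possibly with quite different clauses, that gives the same answer on all databases?
- If there is none, can some other method still answer the query efficiently?

The second question has been studied for probabilistic databases. Every union of conjunctive queries is polynomial or #P-hard [Dalvi and Suciu, 2012]. The same holds for homomorphism-closed queries, and hence for negation-free recursive programs, on predicates of arity at most two [Amarilli and Ceylan, 2022]. With negation, there is a dichotomy for a fragment of relational algebra without repeated predicates [Fink and Olteanu, 2016]. For programs with both recursion and negation, [Cozman and Mauá, 2017] determine the worst-case complexity of whole languages, but do not classify individual programs.

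We answer both questions by one criterion, in every arity and with recursion, negation and guarded noise together. The proof uses only the way a query reacts when a constant is cloned.

Our hardness assumption, FPT ≠ #W[1], is stronger than FP ≠ #P. The #P-hardness results above therefore remain sharper on their own classes.

### 1.2 Outline

Section 2 fixes the semantics, states the main theorem and introduces an algebra of patterns.

Section 3 translates every hierarchical program of our class into an e-SLP.

Section 4 proves the converse in two steps.

- A translation, or a polynomial algorithm, bounds the treewidth of the patterns on which the query depends.
- A query that is not hierarchical depends on patterns of unbounded treewidth. This is the main new argument.

Several tools are borrowed. Expansion in homomorphism counts and the isolation of one term follow [Curticapean et al., 2017]. The algebras adapt those of [Freedman et al., 2007]. The indistinguishable databases come from [Cai et al., 1992], used as in [Dawar and Richerby, 2007] and [Neuen, 2024]. Our hierarchy condition and keys are semantic versions of Dalvi and Suciu's hierarchical queries and separator variables.

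## 2 Background

### 2.1 Extended SLPs over Databases

Fix finitely many *database predicates* of positive arity. A *fact* is a ground atom of such a predicate whose arguments are **pairwise distinct**. A *world* is a finite set of facts.

A *database* $D$ is a finite set of constants with a probability $x_t\in[0,1]$ for every fact $t$ over them. Facts are drawn independently. A *query* is a map $F$ from worlds to $\mathbb Q\cap[0,1]$ that is invariant under renaming constants. Its answer on $D$ is
$$\Phi(D)=\sum_W F(W)\prod_{t\in W}x_t\prod_{t\notin W}(1-x_t).$$
In complexity statements, $F$ is fixed and the input is a database with rational probabilities.

**Syntax:** An e-SLP is a finite set of labelled definite clauses without functors or constants, with a combining function for each defined predicate. Database predicates occur only in bodies. Variables range over the constants of $D$.

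**Semantics:** A fact $t$ has value $x_t$, and a database atom with a repeated argument has value 0. A defined atom $A$ has value 0 at stage 0. To compute stage $i+1$, record for each ground instance with head $A$ its clause and the stage-$i$ values of its body atoms. Then apply the combining function to the multiset of records.

An ordinary SLP sums the products of label and body values. We allow any real-valued function. The e-SLP *translates* $F$ if, for every $D$, the values of a designated nullary atom converge to $\Phi(D)$.

**Remark:** The records omit the names of constants. Otherwise a single combining function could receive the whole database, and the question would be empty.

### 2.2 BLPs

**Syntax:** We consider finite, range-restricted BLPs without functors or constants, with finite value domains and rational tables. Database predicates occur only in bodies. Such a BLP is *admissible* if it satisfies three conditions.

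- *It is equality-free.* There is no built-in equality, and no head repeats a variable.
- *Its combining rules are set-based.* Each ground clause instance independently draws a signal from a finite set, according to the values of its body. The head is then drawn from a rational distribution that depends only on the set of signals. This includes noisy-or, noisy-max and max. For max, the signal is the table row itself.
- *Its noise is guarded.* A clause is *guarded* if some database atom in its body contains all its variables. A clause with a random signal must be guarded, and so must every clause of a predicate whose final draw is random.

Deterministic clauses need no guard, and their tables can express negation.

**Semantics:** Fix a nullary atom and one of its values. Then $F(W)$ is the probability of that value in the Bayesian network built from the program and $W$. We set $F(W)=0$ if the atom is absent or the network is cyclic.

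To cover recursion through cycles, we also call *admissible* any range-restricted, equality-free normal logic program without functors or constants. Here $F(W)$ is 1 if the query atom is true in the well-founded model [Van Gelder et al., 1991], and 0 otherwise.

A *star* with centre $a$ is a family of facts that all contain $a$. Its *clones* $s_1,s_2,\dots$ replace $a$ by distinct fresh constants.

**Definition (clonable query):** $F$ is *clonable* if, for every world $s$ that is a star, there is a finite set $L_s\subset\mathbb Q\cap[0,1]$ with the following property. For every world $K$ not containing the centre, the sequence $F(K\cup s_1\cup\dots\cup s_n)$, $n\ge0$, is a linear combination of the sequences $\lambda^n$, $\lambda\in L_s$. We take $0^0=1$.

**Proposition 1:** The query of an admissible program is clonable. For a normal logic program one can take $L_s=\{0,1\}$.

*Proof.* Let $\rho$ identify two clones, mapping a world $W'$ onto $W$. Since facts have distinct arguments, a database atom $t$ lies in $W'$ exactly when $\rho t$ lies in $W$. Since no head repeats a variable, $\rho$ maps the ground instances with head $A$ *onto* those with head $\rho A$.

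By induction on the fixpoint stages, the least Herbrand model and the well-founded model over $W'$ are the preimages of those over $W$. This settles normal programs.

For a BLP, make all draws in advance. A *seed* of a clause instance gives its signal for every table row. A seed of an atom gives its value for every set of signals. By guardedness, a random seed involves at most one clone. So the clones receive independent, identically distributed seed vectors, from a finite set $\Omega$ that depends only on $s$.

Condition on the seeds involving no clone. Identifying two clones does not affect cyclicity, because the smaller network is both a subnetwork and an image of the larger. If the two clones have equal seed vectors, induction along the network shows that $A$ and $\rho A$ get the same value.

The outcome thus depends only on the set $U\subseteq\Omega$ of vectors that occur. It is a linear combination of the indicators of the events $U\subseteq U'$, and such an event has probability $\Pr(U')^n$. ∎

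Every homomorphism-closed query is also clonable, since a second clone gives a homomorphically equivalent world.

### 2.3 Formulation of the Problem

A *pattern* is a finite list of facts, with repetitions allowed. Its constants are called *vertices*. Its *graph* joins two vertices when they share a fact, and its treewidth is that of its graph. Its *value* is
$$\langle H\rangle=\sum_{W\subseteq H}(-1)^{|H\setminus W|}F(W)$$
if no fact is repeated, and 0 otherwise. Values extend linearly to formal sums of patterns.

To *split* a vertex is to partition its facts into blocks and give each block its own copy of the vertex. Write $H_\pi$ for the splitting along a partition $\pi$. A pattern in which a vertex is marked *exact* stands for
$$\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,H_\pi .$$
Splittings at different vertices commute, so several vertices may be exact. The others are *plain*. Möbius inversion on partitions gives the following rule.

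> **(S)** A plain vertex equals the sum of all its splittings into exact vertices, including the trivial splitting.

Let $c(H)$ be the value of $H$ with all vertices exact. Call $H$ *essential* if $c(H)\ne0$. By (S), every pattern of nonzero value has an essential splitting at its plain vertices.

**Definition (hierarchical query):** Two vertices *cross* if they share a fact and each lies in a fact without the other. $F$ is *hierarchical* if no essential pattern has crossing vertices.

**Theorem 2:** Let $F$ be clonable, for instance the query of an admissible program. The following are equivalent.

- (a) $F$ is hierarchical.
- (b) A non-recursive e-SLP translates $F$.
- (c) Some e-SLP translates $F$.
- (d) The essential patterns have bounded treewidth.

If they hold, $\Phi$ is computable in polynomial time. If they fail and $F$ is computable, then $\Phi$ is not computable in polynomial time unless FPT = #W[1].

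**Example (alarm):** Take the clause

```
alarm | burglary(X), neighbour(X,Y), awake(Y).
```

with noisy-or, each instance firing with probability $\theta>0$. Let $H$ consist of the three body atoms. Then $F$ vanishes on every proper subset and every proper splitting of $H$, so $c(H)=\theta$. The two vertices cross, and no e-SLP translates this BLP.

**Example (game):** Take

```
win(X) :- move(X,Y), not win(Y).
q :- win(X).
```

Here $F=F_0-F_1$. The query $F_0$ indicates a nonempty world, and $F_1$ indicates a nonempty world with no move into a sink. On a directed triangle, their coefficients $c$ are 0 and 1. So $F$ is not hierarchical.

### 2.4 The Algebra of Patterns

Let $B$ be a finite set of plain vertices. A *gadget over $B$* is a pattern in which every fact has a vertex outside $B$. These *inner* vertices are taken up to renaming. Gadgets are multiplied by taking their union with inner vertices renamed apart. We use the same product notation for adding a gadget to any pattern.

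A rational combination $g$ of gadgets is *null* if $\langle Kg\rangle=0$ for every plain pattern $K$. Null elements form an ideal, and the quotient is a commutative algebra $A_B$. Gadgets with exact inner vertices also denote elements of $A_B$.

For $B\subseteq B'$, we may add fixed facts on $B'$, each with a vertex outside $B$, and then regard $B'\setminus B$ as inner. This *closing* operation preserves null elements, so it defines a linear map $A_{B'}\to A_B$.

For a world $W$, put $[W]=\sum_{W'\subseteq W}W'$. Then $\langle[W]\rangle=F(W)$, and these sums span the patterns without repeated facts. Clonability therefore says that
$$\prod_{\lambda\in L_s}([s]-\lambda)=0\quad\text{in }A_B$$
whenever the centre of $s$ is its only inner vertex. A star with a repeated fact and a plain centre is null. Hence every star with an exact centre is a polynomial in commuting elements $[s]$, which gives a second rule.

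> **(C)** A star whose only inner vertex is its exact centre is annihilated by a polynomial with distinct rational roots.

Suppose every fact of $D$ has a constant outside $B$. Treat the $x_t$ as variables and put
$$z_B(D)=\sum_W W\prod_{t\in W}x_t .$$
This is the expectation of $[W]$, so $\Phi(D)=\langle z_\emptyset(D)\rangle$.

Let $\gamma(H)\in A_B$ be the gadget $H$ with all inner vertices exact. Let $\hom(H,D)=\sum_h\prod_{f\in H}x_{h(f)}$, where $h$ maps inner vertices to constants outside $B$. Then
$$z_B(D)=\sum_H\frac{\gamma(H)\hom(H,D)}{|H|!}=\exp\sum_{H\text{ connected}}\frac{\gamma(H)\hom(H,D)}{|H|!}.\tag{1}$$
The sums run over gadgets with numbered facts, and connectivity is through inner vertices.

For the first equality, write the degree-$d$ part as a sum over lists of $d$ facts, divided by $d!$, and apply (S). A list together with a splitting is the same as a pair $(H,h)$. The second equality is the exponential formula, since $\gamma$ is multiplicative over components.

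## 3 From BLPs to SLPs

In this section $F$ is clonable and hierarchical.

A *root* of a gadget is an inner vertex lying in all its facts. If $H$ is connected and $\gamma(H)\ne0$, then $H$ has a root. Indeed, its inner vertices cannot cross, so their sets of facts are nested or disjoint. By connectivity, a maximal such set contains every fact.

### 3.1 Semisimplicity

Call an element *semisimple* if a squarefree rational polynomial annihilates it. In a commutative $\mathbb Q$-algebra, these elements form a subalgebra $\mathcal S$ with no nonzero nilpotents.

**Lemma 3:** Every element of $A_B$ is semisimple.

*Proof.* We first prove an algebraic claim. Let $f\in\mathcal S[[w]]$ with $f(0)=1$, let $p$ be monic and squarefree, and write $\partial=d/dw$. If $p(\partial)(e^{aw}f)=0$, then $a\in\mathcal S$.

The hypothesis reads $p(\partial+a)f=0$. At $w=0$ this is a monic equation for $a$ over $\mathcal S$, so $a$ is algebraic over $\mathbb Q$. Write $a=s+\nu$ with $s$ semisimple and $\nu$ nilpotent, and absorb $e^{sw}$ into $f$. For some series $h$,
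$$p(\partial)f+\nu\,p'(\partial)f+\nu^2h=0 .$$
The coefficients of $p(\partial)f$ are both semisimple and nilpotent, so they vanish. Apply $q(\partial)$, where $qp'\equiv1\pmod p$, and set $w=0$. We obtain $\nu(1+\nu h_0)=0$ for some $h_0$. Hence $\nu=0$, proving the claim.

The elements $\gamma(H)$ with $H$ connected generate $A_B$. We show that they are semisimple by induction on the number of roots, treating proper splittings of $H$ before $H$. Splitting never adds a root. If there is no root, $\gamma(H)=0$.

Otherwise, choose a root $y$ and let $V$ be the other inner vertices. With $y$ exact and $V$ plain, $H$ is a star $\xi\in A_{B\cup V}$. Close $e^{w\xi}$ to a series $E(w)$ over $A_B$. By (C), $p(\partial)E=0$ for a squarefree $p$. By (S),
$$E=\exp\sum_{n\ge1}a_nw^n/n!,$$
where $a_n$ sums $\gamma$ over the connected splittings of $\xi^n$ at $V$.

For $n\ge2$, a root of such a splitting must be an unsplit root of $H$ other than $y$. So $a_n\in\mathcal S$ by induction, and the claim gives $a_1\in\mathcal S$. Finally, $a_1$ is $\gamma(H)$ plus terms for proper splittings of $H$. Thus $\gamma(H)\in\mathcal S$. ∎

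### 3.2 Keys

Call a fact *full* if it contains all of $B$ and some further constant. Its *type* is its predicate together with the positions of the members of $B$. Let $A_B^+$ be the subalgebra spanned by gadgets of full facts.

Let $D$ consist of full facts. For a nonempty set $Y$ of constants outside $B$, let $D_Y$ be the facts containing $Y$. The image of a rooted gadget has a nonempty set of common constants outside $B$. Inclusion–exclusion in (1) therefore gives
$$z_B(D)=\prod_{Y\ne\emptyset}z_B(D_Y)^{(-1)^{|Y|-1}}.\tag{2}$$

**Lemma 4:** $A_B^+$ is finite-dimensional, and its *characters* (algebra homomorphisms to $\mathbb C$) span its linear functionals.

*Proof.* Use downward induction on $|B|$. When $|B|$ reaches the largest arity, there are no full facts.

By (2), $A_B^+$ is generated by gadgets without repeated facts whose facts share an inner vertex $y$. Each is obtained by closing an element of $A^+_{B\cup\{y\}}$, with one of finitely many sets of facts on $B\cup\{y\}$. These generators thus span a finite-dimensional space. By Lemma 3, the algebra they generate is finite-dimensional and has no nonzero nilpotents. ∎

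**Lemma 5:** Let $\psi$ be a character of $A_B^+$. One can assign to each type a nonempty set of its positions not occupied by $B$, so that
$$\psi(z_B(D))=\prod_Y\psi(z_B(D^Y))\tag{3}$$
for every $D$. Here $D^Y$ consists of the facts whose *key*, the set of constants in the assigned positions, is $Y$. Moreover, $\psi([W])\in\mathbb Q\cap[0,1]$ for every world $W$ of full facts.

*Proof.* Let $D$ contain all full facts on $n$ constants outside $B$. Then $Z_n=\psi(z_B(D))$ is a multilinear polynomial with constant term 1, so its irreducible factors use disjoint sets of variables. Clearing denominators in (2) shows that each factor divides some $\psi(z_B(D_Y))$. The facts of a factor therefore share a constant outside $B$.

Define the key of a fact as the set of constants outside $B$ common to all facts of its factor. A fact absent from $Z_n$ gets all its constants outside $B$. By symmetry, the key positions depend only on the type.

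Since $Z_n$ is a specialization of $Z_{n+1}$, keys can only shrink as $n$ grows, so they stabilize. Facts in one factor have equal keys. This proves (3) for large $n$, and setting variables to zero proves it for every $D$.

Now let all facts of $W$ have key $Y$, and view $W$ as a star centred at a member of $Y$. Its clones have distinct keys, so (3) gives
$$\psi([W_1\cup\dots\cup W_n])=\psi([W])^n .$$
By clonability, this sequence satisfies the recurrence with characteristic roots $L_W$. Hence $\psi([W])\in L_W$. The general case follows from (3). ∎

### 3.3 The Translation

**Theorem 6:** A clonable hierarchical query has a non-recursive translation whose combining functions are affine maps and products of roots. Its answers are computable in polynomial time.

*Proof.* Consider a tuple $B$ of distinct constants, a character $\psi$ of $A_B^+$ and a set $\Theta$ of types. Define $p_{\psi,\Theta}(B)$ as $\psi(z_B(\cdot))$ applied to the full facts of $D$ with types in $\Theta$. Up to renaming $B$, there are finitely many such predicates. Their values lie in $[0,1]$ by Lemma 5.

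By Lemmas 4 and 5, $\Phi(D)$ is a fixed rational combination of these values for $B=\emptyset$.

Equation (3) writes $p_{\psi,\Theta}(B)$ as a product over keys $Y$. Order $Y$, and separate from $D^Y$ the facts whose set of constants is exactly $B\cup Y$. The rest are the full facts over $B\cup Y$ of a fixed set $\Theta'$ of types.

For a set $K$ of separated facts, closing with $K$ and applying $\psi$ is a linear functional on $A^+_{B\cup Y}$. So the factor for $Y$ equals
$$\sum_{K,\psi'}\eta_{K,\psi'}\;p_{\psi',\Theta'}(B,Y)\prod_{t\in K}x_t,\tag{4}$$
with rational coefficients $\eta$ independent of $D$.

To write this as an e-SLP, obtain inequality from the clause $eq(X,X)\leftarrow$ and the map $v\mapsto1-v$. Define $g_j(B,Y_1,\dots,Y_j)$ to be (4) on distinct arguments and 1 otherwise. This is an affine combination of products of body atoms. Then use the clauses
$$p_{\psi,\Theta}(B)\leftarrow g_j(B,Y_1,\dots,Y_j),$$
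and multiply the $j!$-th roots of the resolvent values. Each key of size $j$ occurs $j!$ times, with the same nonnegative value.

The tuple $B$ grows at each level, so the program is non-recursive. Without roots, (3) and (4) form an arithmetic formula of constant depth and polynomial size. This gives the time bound. ∎

## 4 From SLPs back to BLPs

### 4.1 Bounding the Treewidth

**Theorem 7:** Let $F$ be any query whose essential patterns have unbounded treewidth. Then no e-SLP translates $F$. If $F$ is computable and $\Phi$ is computable in polynomial time, then FPT = #W[1].

*Proof.* Let $H$ be essential, with graph $G$. Let $T$ be a graph whose vertices are divided into classes $T_v$, $v\in V(G)$. Let $N(T)$ count the ways to choose one vertex per class so that the choices for adjacent vertices of $G$ are adjacent.

Build a database $D(T)$ with $\mu_v$ copies of each member of $T_v$. For each listed fact $f=r(v_1,\dots,v_j)$ of $H$, take all pairwise adjacent $t_i\in T_{v_i}$. Add a small number $u_f$ to the probability of every $r$-fact on copies of $t_1,\dots,t_j$.

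By (1), $\Phi(D(T))$ is a polynomial in $u$ whose coefficients are polynomials in $\mu$. A term with monomial $\prod_fu_f\prod_v\mu_v$ comes from a pattern with one fact for each $f$ and one vertex for each $v$. Such a pattern is a renumbering of $H$. Hence
$$\Big[\prod_fu_f\prod_v\mu_v\Big]\,\Phi(D(T))=c(H)\,N(T).\tag{5}$$

*Complexity.* Scaling $u$ and interpolating in the scale isolates the part of degree $|H|$ in $u$. This part has degree bounded in terms of $H$ in all variables, so it can be interpolated on a grid whose size depends only on $H$.

A polynomial algorithm for $\Phi$ would thus compute $N(T)$ in time $f(H)\,|T|^{O(1)}$, with $f$ computable. But computing $N(T)$, with parameter $G$, is #W[1]-hard on every recursively enumerable class of graphs of unbounded treewidth [Curticapean and Marx, 2014]. The graphs of essential patterns form such a class.

*Translation.* Suppose the clauses of an e-SLP have at most $k$ variables, and choose $G$ of treewidth greater than $k$. By [Seymour and Thomas, 1993], one can select a component $\beta(X)$ of $G-X$ for each $|X|\le k$, so that $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$.

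Let the class of $v$ in $T^0$ consist of the even sets of edges at $v$. Members of adjacent classes are adjacent if they agree on the common edge. Define $T^w$ in the same way, but with odd sets at $w$. Then $N(T^0)>0=N(T^w)$. Toggling the edges of a path from $w$ to $w'$ is an isomorphism $T^w\to T^{w'}$ that fixes the classes off the path.

Consider an atom whose constants lie in the classes $X$, with $|X|\le k$. We claim that it has the same stage values in $D(T^0)$ and $D(T^w)$ whenever $w\in\beta(X)$. This is clear for database atoms and at stage 0.

For the next stage, group the ground instances by their clause and by the class of each variable. Let $Y\supseteq X$ be the classes used by one group. Move $w$ to some $w'\in\beta(Y)$ along a path inside $\beta(X)$. The corresponding isomorphism fixes the head.

The instances of this group are now identical in $D(T^0)$ and $D(T^{w'})$, and their body values agree by induction. So the multisets of records agree, which proves the claim.

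The e-SLP therefore gives equal answers on $D(T^0)$ and $D(T^w)$ for $w\in\beta(\emptyset)$ and all $\mu,u$. By (5), $\Phi$ does not. ∎

### 4.2 Multiplying Leaves

It remains to prove that (d) implies (a). For the rest of Section 4 up to Theorem 11, suppose that $F$ is clonable and not hierarchical, and that all essential patterns have treewidth at most $k$. We shall reach a contradiction.

Let $m$ be the least number of facts shared by two crossing vertices of an essential pattern. Rule (S) gives a third rule.

> **(M)** A pattern has value 0 if two of its exact vertices cross and share fewer than $m$ facts. Likewise, a gadget with two such inner vertices is null.

**Definition (fan):** A *fan* over $B$ is a gadget whose inner vertices are an exact *centre* $y$ and exact *leaves* $x_1,\dots,x_q$, $q\ge1$, such that:

- no fact contains two leaves;
- the family $\kappa$ of facts containing no leaf is nonempty;
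- each leaf shares between 1 and $m$ facts with $y$, and has a fact without $y$.

For $n\in\mathbb N^q$, let $\sigma_n$ be this gadget with $n_i$ clones of leaf $i$. A *loose copy* is any $\sigma_n$ with its centre made plain and $\kappa$ replaced by a subfamily.

**Lemma 8:** Let $\ell$ be a linear functional on $A_B$ that is nonzero on a fan. For every $N$, there are an $n$ with $|n|\ge N$ and a product $z$ of loose copies such that $\ell(z\sigma_n)\ne0$.

*Proof.* For $C\subseteq\kappa$, let $E_C(w_1,\dots,w_q)$ be the exponential generating series of the loose copies with subfamily $C$. Let $A'$ be the subalgebra generated by all loose copies.

Each leaf is a star over $B\cup\{y\}$. By (C), $p_i(\partial/\partial w_i)E_C=0$ for a polynomial $p_i$ with distinct rational roots. Hence $E_C$ is an *exponential sum*, that is, a finite sum $\sum_\lambda a_\lambda e^{\lambda\cdot w}$ with $a_\lambda\in A'$.

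Split the centre by (S) and collect components. This gives
$$E_C=E_\emptyset\sum_{\pi}\prod_{C'\in\pi}\Lambda_{C'},$$
where $\pi$ ranges over partitions of $C$, and $\Lambda_{C'}$ generates the connected splittings with subfamily $C'$. Since $E_\emptyset(0)=1$, each $\Lambda_C$ has coefficients in $A'$. By induction on $|C|$, the series $E_\emptyset^{|C|}\Lambda_C$ is an exponential sum.

Consider a connected splitting with several pieces of the centre, and a piece carrying a fact of $\kappa$. Some leaf is adjacent both to this piece and to another. That leaf crosses the first piece and shares fewer than $m$ facts with it. The term is null by (M). Thus
$$\Lambda_\kappa=\sum_n\sigma_nw^n/n!.$$

Work modulo the ideal $\{g\in A':\ell(A'g)=0\}$. If the lemma fails, $\Lambda_\kappa$ is a polynomial. Write $E_\emptyset^{|\kappa|}=\sum a_\lambda e^{\lambda\cdot w}$, so that $\sum a_\lambda=1$.

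The series $\sum(a_\lambda\Lambda_\kappa)e^{\lambda\cdot w}$ is an exponential sum, and distinct exponentials are independent over polynomials. So each $a_\lambda\Lambda_\kappa$ is constant, and so is their sum $\Lambda_\kappa$. This contradicts $\ell(\sigma_{(1,\dots,1)})\ne0$. ∎

### 4.3 Separate Fans

Disjoint copies of one fan may have a null product. We therefore build many separate fans one at a time.

**Lemma 9:** For some $B$, there are $k+2$ one-leaf fans with nonzero product in $A_B$ and the following property. Each leaf $x$ carries a fact $R(x)$ without its centre, and these facts differ only in $x$.

*Proof.* Take an essential pattern with crossing vertices $x,y$ that share $m$ facts. Split the other vertices as finely as possible while keeping it essential. By (S), making them plain then leaves the value unchanged. Call them $B_0$.

The facts containing $x$ or $y$ form a nonzero fan over $B_0$ with centre $x$. Lemma 8 gives such a fan with $n\ge(k+1)(k+2)$ leaves, and a plain pattern $K_0$ with which it has nonzero value. Fix a fact $R(x)$ of this fan that contains no leaf.

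A *configuration* is a pattern of nonzero value, made of $K_0$ and further facts, such that:

- each vertex outside $K_0$ and $B_0$ is exact, and is either *black* or has a *colour* in $\{1,\dots,n\}$;
- each further fact has one black vertex, one coloured vertex, or one of each, with its other vertices in $B_0$;
- each black vertex $x'$ carries $R(x')$ and shares at most $m$ facts with any coloured vertex.

A coloured vertex is *anchored* if it lies both in a fact with a black vertex and in a fact without one. A black vertex is *tied* to a colour if it crosses a vertex of that colour.

*Claim.* For all $i\le n$ and $N$, some configuration has an anchored vertex of every colour, and at least $N$ black vertices tied to each colour $j\le i$.

For $i=0$, use the fan above, with a black centre and one colour per leaf.

For the step, take a configuration for $(i,2N)$ and an anchored vertex $y$ of colour $i+1$. All black neighbours of $y$ cross it, so we are done if there are at least $N$. Otherwise the configuration has this property:

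> (∗) Every colour has an anchored vertex, and each colour $j\le i$ has $N$ tied black vertices that are not adjacent to $y$.

Among its splittings at coloured vertices other than $y$, choose a configuration $H$ that satisfies (∗) and has the most vertices.

Record (∗) by *bonds*, each a family of facts at one coloured vertex.

- For each colour other than $i+1$, choose an anchored vertex and take its facts without a black vertex.
- For each of the $iN$ required ties, choose a crossing pair and take its shared facts.

The bonds at any vertex are disjoint. A splitting *keeps* a bond if some piece of its vertex has a fact inside the bond and a fact outside it.

Make the coloured vertices other than $y$ plain, and add them to $B_0$ to form $B$. The facts containing $y$ or one of its black neighbours form a fan $\sigma$ over $B$. Let $K$ be the remaining facts. They include all the bonds.

For a set $I$ of bonds, obtain $K_I$ by moving each bond in $I$ to its own fresh plain copy of its vertex. Put
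$$\ell(g)=\sum_I(-1)^{|I|}\langle K_I\,g\rangle .$$
By (S) and inclusion–exclusion, $\ell(g)$ sums the values of those splittings of $Kg$, at the coloured vertices in $B$, that keep every bond. For $g=\sigma$, these splittings satisfy (∗). The choice of $H$ gives $\ell(\sigma)=\langle H\rangle\ne0$.

By Lemma 8, $\ell(z\sigma')\ne0$ for some product $z$ of loose copies and some fan $\sigma'$ with at least $N$ leaves. Make their leaves black and give their centres colour $i+1$. Expanding the plain centres by (S), we find a configuration that keeps all the bonds.

Every new fact at a coloured vertex of $B$ contains a black vertex, so the colours stay anchored. No new fact contains a black vertex of a recorded tie, so the ties persist. The centre of $\sigma'$ is anchored and supplies $N$ ties to colour $i+1$. This proves the claim.

Take $i=N=n$. We can then choose $n$ disjoint crossing pairs, each made of a black vertex and a vertex of its own colour. The graph on the exact vertices has treewidth at most $k$. After contracting the pairs it is still $(k+1)$-colourable, so some $k+2$ pairs are mutually non-adjacent.

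Split all other exact vertices as finely as possible while keeping the value nonzero, and make them plain. Over the set of plain vertices, the chosen pairs are the required fans, with the black vertices as leaves. ∎

### 4.4 Linking the Fans

**Lemma 10:** Suppose an exact vertex $v$ of $H$ carries two specified copies of a fact whose other vertices are plain. Then
$$\langle H\rangle+\sum_{H'}\langle H'\rangle=0,$$
where $H'$ ranges over the splittings of $v$ into two exact vertices that separate the two copies.

*Proof.* Call the left side $J(H,v)$, and use induction on the number of facts at $v$. Making $v$ plain gives value 0, since the repeated fact survives all splittings of other exact vertices.

Expand this 0 by (S). Group each splitting that separates the copies with the splitting obtained by reuniting their two pieces. This gives $\sum J(H'',v'')=0$, summed over the splittings $H''$ that keep both copies on one piece $v''$. All terms with $H''\ne H$ vanish by induction. ∎

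**Theorem 11:** A clonable query whose essential patterns have bounded treewidth is hierarchical.

*Proof.* Continue with the contrary assumption, and take the fans of Lemma 9, with centres $y_1,\dots,y_{k+2}$.

Let $\Theta$ be the finite set of leaf facts containing no centre, each with its leaf replaced by a placeholder. Besides the facts shared with its centre and one copy of $R(x)$, a leaf $x$ carries a multiset $\alpha_x\in\mathbb N^\Theta$. Let $\delta$ bound the sizes of these multisets, and put
$$N=\binom{|\Theta|+2\delta}{|\Theta|}.$$

Apply Lemma 8 to each fan in turn, including the other fans in the functional. We obtain a pattern of nonzero value in which each centre has at least $(k+1)N$ leaves. For each pair of centres, reserve $N$ leaves of one and $N$ of the other, using no leaf twice.

Consider one pair $y_i,y_j$, with reserved sets $X,X'$. Hold everything else fixed, and let $H(\alpha)$ be the pattern with multisets $\alpha_x$ on these leaves. Give each $x\in X\cup X'$ a vector $u_x$ of $|\Theta|$ variables, and define
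$$Q=\sum_\alpha\langle H(\alpha)\rangle\prod_x\frac{u_x^{\alpha_x}}{\alpha_x!}.$$
The sum is over the choices $\alpha$ with the same total size as the current one. So $Q\ne0$ and $\deg Q\le2\delta N$.

*For some $x\in X$ and $x'\in X'$, the substitution $u_x=u_{x'}$ leaves $Q$ nonzero.* Suppose not. As a polynomial in one vector $u_x$, $x\in X$, it vanishes at the $N$ generic points $u_{x'}$. The matrix that evaluates the $N$ monomials of degree at most $2\delta$ at these points is invertible. Hence $Q$ has degree greater than $2\delta$ in $u_x$.

Take the coefficient of a monomial of highest degree in $u_x$. It is nonzero and still vanishes under the remaining substitutions. Repeating this for all $x\in X$ gives $\deg Q>2\delta N$, a contradiction.

So there are $x,x'$, a multiset $\alpha$ and multisets for the other reserved leaves such that
$$\sum_{\alpha_x+\alpha_{x'}=\alpha}\binom{\alpha}{\alpha_x}\langle H(\alpha_x,\alpha_{x'},\dots)\rangle\ne0.\tag{6}$$

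Merge $x$ and $x'$ into one exact vertex carrying $\alpha$, both copies of $R$, and the facts shared with $y_i$ and $y_j$. Apply Lemma 10. There are three kinds of terms.

- A splitting that divides the facts shared with one centre has value 0, by (M).
- The splittings that send the facts of $y_i$ to one piece and those of $y_j$ to the other contribute twice the sum (6).
- In every other term, including the unsplit one, a single exact vertex is adjacent to both $y_i$ and $y_j$.

Some term of the third kind is therefore nonzero. Continue from it with the next pair of centres, whose reserved leaves are untouched.

At the end, a pattern of nonzero value contains a subdivision of the complete graph on $k+2$ vertices among its exact vertices. It has an essential splitting of treewidth at least $k+1$. This is the required contradiction. ∎

**Proof of Theorem 2.** Theorem 6 gives (a)⇒(b) and the algorithm. The implication (b)⇒(c) is trivial. Theorem 7 gives (c)⇒(d) and the hardness statement. Theorem 11 gives (d)⇒(a). ∎

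**Corollary 12:** If the query of an admissible normal logic program is not first-order definable, then no e-SLP translates it. Its answers are also not computable in polynomial time, unless FPT = #W[1].

*Proof.* Suppose the query is hierarchical. Since $L_s=\{0,1\}$, the proof of Lemma 5 shows that all characters take values in $\{0,1\}$ on worlds. On a world, (3) is then a universal quantification and (4) is a fixed Boolean function. So $F$ is first-order definable. Now apply Theorem 2. ∎

**Remark:** Equality cannot simply be admitted in Theorem 2. Consider the query "exactly one $b$ satisfies $u(b)$, and $s(b,y)$ and $t(y)$ hold for some $y$". The pattern $u(x),s(x,y),t(y)$ is essential and its vertices cross. Yet the answer is computed in polynomial time by summing over $b$.

## 5 Conclusion and Further Work

For admissible programs over independent facts with distinct arguments, we have identified the intersection of the possible-worlds and proof-based semantics. It consists of the hierarchical programs. Outside it, neither recursion nor any choice of combining functions makes an e-SLP correct on all databases. Unless FPT = #W[1], no other exact method takes polynomial time there either.

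Several cases remain open here. Equality calls for a different criterion, and our proof does not cover unguarded noise, rules that count their inputs, or database predicates required to be deterministic. We give no procedure for deciding whether a program is hierarchical. We also do not know whether the hardness can be strengthened to #P-hardness throughout the class.
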